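# An Analysis of Search in Misspecified Classifier Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier chains are commonly trained by logistic regression, whereas the regret bounds for their inference algorithms assume perfect probability estimates. In this paper, we ask what these algorithms guarantee when the chain is only the best logistic fit to an arbitrary distribution. It turns out that their ranking is reversed. The $\epsilon$-approximate algorithm, whose worst-case subset 0/1 regret is $\epsilon$ for perfect estimates, has worst-case regret exactly $1-\epsilon$ if the chain is fitted separately at each instance, and exactly $1/(1+\epsilon)$ if the label weights are shared between instances. Greedy search attains $1/2$ and $2/3$, and no deterministic procedure does better. More generally, none improves on the trade-off obtained by varying $\epsilon$. A random threshold does improve on it, and is optimal among all randomized procedures when the weights are shared. Finally, we show that exact inference can get almost every label wrong on a pairwise random field for which greedy search is Bayes-optimal.

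## 1 INTRODUCTION

A classifier chain predicts each label of a multi-label problem from the instance and the preceding labels [11]. Its probabilistic version defines a joint distribution over label vectors [5], so that minimizing the subset 0/1 loss becomes a search for the mode. Dembczyński, Waegeman and Hüllermeier [6] showed that greedy search has worst-case regret $1/2-2^{-m}$ for $m$ labels, and introduced an $\epsilon$-approximate algorithm with regret at most $\epsilon-2^{-m}$. Later proposals include beam search [8] and Monte Carlo tree search [9].

Both bounds in [6] assume that the chain equals the true distribution, while the experiments there use logistic base learners. A logistic chain has only $O(m^2)$ parameters at each instance, so it is in general misspecified even with unlimited data. Its errors are not arbitrary, however, because they satisfy the optimality conditions of logistic regression. *What do these conditions preserve about the true mode, and which inference procedure recovers it best?*

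It is known that additional search can hurt. In machine translation, exact search can be far worse than a narrow beam [14], and Cohen and Beck [2] empirically traced the degradation of wide beams to improbable early decisions followed by confident continuations. Dalal et al. [4] analyze the overestimation caused by noisy scores in beam search. Wainwright [16] showed that errors in estimation and in approximate inference can offset each other. For misspecified autoregressive models, maximum likelihood is known to amplify the approximation error of the joint distribution [7, 12]. For logistic chains, Teisseyre [15] studied consistency and the choice of the label order. To our knowledge, the worst-case regret of inference in fitted chains has not been determined, nor has any procedure been shown to be optimal for it.

**Table 1.** Exact worst-case subset 0/1 regret over all numbers of labels. The upper bounds in the first column are from [6].

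| Inference | Perfect estimates | Fitted, local weights | Fitted, shared weights |
|---|---|---|---|
| Greedy | $1/2$ | $1/2$ | $2/3$ |
| $\epsilon$-approximate | $\epsilon$ | $1-\epsilon$ | $1/(1+\epsilon)$ |
| Exact | $0$ | $1$ | $1$ |

Table 1 summarizes the answer for the algorithms of [6]. We define the setting in Section 2 and prove the upper bounds in Section 3. Section 4 gives matching lower bounds, which apply to all inference procedures regardless of their running time. Section 5 discusses other search methods and the relation to pairwise random fields.

## 2 FITTED CLASSIFIER CHAINS

Let $\mathcal X$ be a finite instance space and $P$ a strictly positive distribution on $\mathcal X\times\{0,1\}^m$. We write $P_x$ for the conditional distribution of the label vector $Y$ given $X=x$. A *chain* is a distribution $Q$ on $\{0,1\}^m$ of the form

$$Q(Y_k=1\mid y_1,\dots,y_{k-1})=f_k(y)=\sigma\Big(b_k+\sum_{j<k}w_{kj}y_j\Big),\qquad \sigma(u)=\frac1{1+e^{-u}} .$$

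We call the $b_k$ intercepts and the $w_{kj}$ weights.

### 2.1 Local versus Shared Weights

Training assigns a chain $Q_x$ to every instance by minimizing the expected logistic loss of each classifier under $P$. We consider two variants.

- In the *local fit*, intercepts and weights may both depend freely on $x$.
- In the *shared fit*, only the intercepts depend on $x$. This is ordinary logistic regression on the instance and the preceding labels, as in [6], with one-hot encoded instances and no regularization.

Some freedom in $x$ is necessary for any guarantee. If the model cannot distinguish many instances that have different, almost deterministic label vectors, then every procedure has regret close to 1. Free intercepts remove this source of error and leave the error in modeling label dependence.

Since $P$ is positive, the objectives are strictly convex and coercive. Let $r_k=Y_k-f_k$ be the residual of the $k$-th classifier. The shared fit is the unique solution of

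$$\mathbb E[r_k\mid X=x]=0\quad\text{for all }k,\ x, \tag{1}$$

$$\mathbb E[r_kY_j]=0\quad\text{for all }j<k. \tag{2}$$

For the local fit, (2) holds conditionally on every $x$. When there is a single instance, the two fits coincide.

### 2.2 Inference and Its Regret

An *inference procedure* $A$ maps every chain, on any number of labels, to a possibly random label vector. The subset 0/1 regret of a prediction $h$ under a label distribution $G$ is

$$\operatorname{reg}(G,h)=\max_yG(y)-\mathbb E\,G(h).$$

We attach three numbers to a procedure:

$$\alpha(A)=\sup_Q\operatorname{reg}(Q,A(Q)),\qquad \beta_{\rm loc}(A),\ \beta_{\rm sh}(A)=\sup_P\mathbb E_X\operatorname{reg}(P_X,A(Q_X)).$$

Here $Q_X$ is the local or the shared fit, respectively, and the suprema include all $m$ and $\mathcal X$. Thus $\alpha$ is the worst-case regret for perfect estimates. Every chain is its own fit, and single instances suffice in the definition of $\beta_{\rm loc}$. Hence

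$$\alpha(A)\le\beta_{\rm loc}(A)\le\beta_{\rm sh}(A). \tag{3}$$

For $0\le\epsilon\le1/2$, let $A_\epsilon$ be the $\epsilon$-approximate algorithm [6, Algorithm 2]. It visits the prefixes of probability at least $\epsilon$ in best-first order and stops at the first complete vector. If there is none, it greedily completes the prefixes that have no surviving child, and returns the most probable completion. We use only two properties:

- **(A1)** If $\max_yQ(y)>\epsilon$, the output is a mode of $Q$.
- **(A2)** The output is a greedy completion of a prefix of probability at least $\epsilon$. This prefix may be empty or complete.

The procedure $A_0$ is exact inference. Greedy search has both properties with $\epsilon=1/2$, so all our results on $A_{1/2}$ also hold for it.

## 3 INFERENCE IN FITTED CHAINS

### 3.1 What Fitting Preserves

Fitting can destroy the probability of the mode, as we will see in Section 4. If the mode holds a majority of the mass, however, each single step along its path remains under control.

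**Lemma 1** *Let $P_x(z)=p>1/2$. Put $d=1-p$ for the local fit and $d=(1-p)/p$ for the shared fit. Then, for every $k$,*

$$s_k:=Q_x(Y_k\ne z_k\mid Y_1=z_1,\dots,Y_{k-1}=z_{k-1})\le d .$$

*Consequently, $A_\epsilon(Q_x)=z$ whenever $d<\epsilon\le1/2$.*

*Proof:* Both model classes are invariant under complementing a label, so we may assume $z=\mathbf 0$. All expectations below are conditional on $x$. For the shared fit, (1) gives $ps_k\le\mathbb Ef_k=\mathbb EY_k\le1-p$.

For the local fit, write $f_k=\sigma(\ell)$, let $t=\ln(d/p)<0$, and consider

$$\Phi=r_k\,\big(1+d(\ell-t)\big).$$

The second factor is affine in the preceding labels, so $\mathbb E\Phi=0$. We claim that $\Phi\le p$ everywhere.

If $Y_k=1$, then $r_k=1/(1+e^\ell)$, and the claim follows from

$$1+d(\ell-t)\le p+de^{\ell-t}=p(1+e^\ell).$$

If $Y_k=0$ and $\ell\ge t$, then $\Phi<0$. If $Y_k=0$ and $\ell<t$, then $\Phi\le de^{\ell}(t-\ell)\le de^t<p$.

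Now suppose that $s_k>d=\sigma(t)$. At $Y=\mathbf 0$ we then have $\ell>t$, and therefore $\Phi<-d$. This gives $\mathbb E\Phi<-pd+dp=0$, a contradiction.

Finally, let $d<\epsilon\le1/2$. Every prefix that disagrees with $z$ has probability at most $d<\epsilon$, and the greedy completion of every prefix of $z$ is $z$. The last assertion follows from (A2). ∎

The lemma remains true with a ridge penalty on the weights. Equation (1) is unchanged, and $\mathbb E\Phi$ becomes a nonnegative multiple of $\sum_jw_{kj}^2$, which leads to the same contradiction.

**Theorem 1** *For $0\le\epsilon\le1/2$,*

$$\alpha(A_\epsilon)\le\epsilon,\qquad\beta_{\rm loc}(A_\epsilon)\le1-\epsilon,\qquad\beta_{\rm sh}(A_\epsilon)\le\frac1{1+\epsilon}.$$

*Proof:* The regret at an instance never exceeds the probability $p$ of its mode. If $p$ exceeds the stated bound, the mode is returned. This follows from (A1) in the first case, which is the argument of [6], and from Lemma 1 in the other two. ∎

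### 3.2 A Random Threshold

For $a\in[0,1/2]$, let $B_a$ draw $\zeta$ uniformly from $(0,1]$ and run $A_\epsilon$ with $\epsilon=\min\{1/2,\,a/\zeta\}$. Its analysis uses two inequalities, valid for $a\ge0$ and $d>0$:

$$(1-d)\Big(1-\frac ad\Big)\le(1-\sqrt a)^2,\qquad\frac{1-a/d}{1+d}\le(\sqrt{1+a}-\sqrt a)^2 . \tag{4}$$

Both follow from the AM–GM inequality. For the second, if $u=d-a>0$, the reciprocal of the left side is $u+a(a+1)/u+2a+1$. For $a>0$, equality holds at $d=\sqrt a$ and at $d=a+\sqrt{a^2+a}$, respectively.

**Theorem 2** *We have $\alpha(B_a)\le a$ and*

$$\beta_{\rm loc}(B_a)\le\max\{\tfrac12,(1-\sqrt a)^2\},\qquad\beta_{\rm sh}(B_a)\le\max\{\tfrac23,(\sqrt{1+a}-\sqrt a)^2\}.$$

*Proof:* With perfect estimates, a mode of probability $q$ is missed only if $\epsilon\ge q$. This has probability at most $a/q$, so the regret is at most $a$.

For a fitted chain, it suffices to consider instances whose mode has probability $p>1/2$ (local fit) or $p>2/3$ (shared fit). Then $d<1/2$ in Lemma 1, and the mode is missed only if $\epsilon\le d$. The regret is thus at most $p\max\{0,1-a/d\}$, where $p=1-d$ or $p=1/(1+d)$. Now apply (4). ∎

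For example, $B_{1/24}$ keeps the guarantee $\beta_{\rm sh}\le2/3$ of greedy search, while lowering the bound for perfect estimates from $1/2$ to $1/24$.

## 4 LIMITS OF INFERENCE

Our lower bounds use chains that lose the true mode and offer a false one. A label distribution $G$ and a chain $Q$ form a *$(p,q,\eta)$-decoy* if there are vectors $z\ne y$ such that

$$G(z)\ge p-\eta,\qquad\max_{u\ne z}G(u)\le\eta,\qquad Q(y)\ge q-\eta,\qquad Q(z)\le\eta .$$

A procedure that is given $Q$ cannot tell whether the truth is $Q$ or $G$. Let $2\eta<\min\{p,q\}$, and let $\lambda$ be the probability that $A(Q)=z$. Then $\alpha(A)\ge\lambda(q-2\eta)$, and so

$$\operatorname{reg}(G,A(Q))\ge(p-2\eta)(1-\lambda)\ge(p-2\eta)\Big(1-\frac{\alpha(A)}{q-2\eta}\Big). \tag{5}$$

If $A$ is deterministic and $\alpha(A)<q-2\eta$, then $\lambda=0$, and

$$\operatorname{reg}(G,A(Q))\ge p-2\eta. \tag{6}$$

### 4.1 The Local Fit

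**Theorem 3** *Every procedure satisfies $\sqrt{\alpha}+\sqrt{\beta_{\rm loc}}\ge1$. Every deterministic procedure satisfies $\alpha+\beta_{\rm loc}\ge1$, and hence $\beta_{\rm loc}\ge1/2$.*

The decoys in the proof have a single instance and exchangeable labels, so changing the label order does not help against them. Let $p,q,\nu>0$ with $p+q+\nu=1$, let $\gamma\ge0$ be small, and draw

$$\Theta=\begin{cases}0&\text{with probability }p,\\ 1/8\text{ or }1/4&\text{with probability }\nu/2\text{ each},\\ 1-\gamma&\text{with probability }q.\end{cases}$$

Given $\Theta$, the labels are independent Bernoulli$(\Theta)$ variables. Let $G$ be their distribution, which is positive, and let $Q$ be its fit.

For $k\ge1$, let $T$ be the mean of the first $k$ labels. By symmetry and uniqueness, classifier $k+1$ has the form $\varphi_k(T)=\sigma(b+wT)$. Since $\mathbb E[Y_{k+1}\mid\Theta,T]=\Theta$, equations (1) and (2) give

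$$\mathbb E\big[(\Theta-\varphi_k(T))\,g(T)\big]=0\quad\text{for every affine }g. \tag{7}$$

The two rare middle components limit the slope $w$. As the next lemma shows, the path $\mathbf 0$ then loses probability at a rate of order $\nu$, while the path $\mathbf 1$ eventually loses it only at rate $O(\nu^2)$.

**Lemma 2** *For every $p_0>0$ there are $c\in(0,1/2)$ and $k_0$ such that, if $p\ge p_0$, $\nu\le c$ and $\gamma\le c\nu$, then*

*(a) $\varphi_k(0)\le\nu/p_0$ and $1-\varphi_k(1)\le2\nu/q$ for all $k\ge1$;*

*(b) $\varphi_k(0)\ge\nu/50$ and $1-\varphi_k(1)\le(2\nu/p_0)^2$ for all $k\ge k_0$.*

*Proof:* Write $\varphi=\varphi_k$. By (7), $\operatorname{Cov}(\varphi(T),T)=\operatorname{Var}\Theta>0$, so $w>0$. Taking $g=1-T$ and $g=T$ yields

$$\mathbb E[\varphi(T)(1-T)]=\mathbb E[(1-\varphi(T))T]=\mathbb E[\Theta(1-\Theta)]\le\nu/4+\gamma\le\nu .$$

The first expectation is at least $p\varphi(0)$. The second is at least $(1-\varphi(1))\mathbb ET\ge(1-\varphi(1))q/2$. This proves (a).

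For (b), let $o(1)$ denote terms that vanish as $c\to0$ and $k_0\to\infty$, uniformly in the other parameters for fixed $p_0$. By (a), $e^b\le2\nu/p_0=o(1)$. Put $\tau=-b/w>0$, so that $\varphi(T)=\sigma(b(1-T/\tau))$. Let $M$ be the event $\Theta\in\{1/8,1/4\}$.

We first show that $\tau\le1/3$. Otherwise, $\varphi(T)\le e^{b/10}=o(1)$ whenever $T\le0.3$, and Chebyshev's inequality gives $\Pr(T>0.3\mid M)\le100/k$. Take $g=T$ in (7). The event $\Theta=0$ contributes zero, $M$ contributes at least $\nu(1/64-o(1))$, and $\Theta=1-\gamma$ contributes at least $-\gamma$. The sum is positive, a contradiction.

It follows that $1/w=\tau/|b|=o(1)$ and

$$1-\varphi(T)\le e^{b(3T-1)}. \tag{8}$$

Setting $T=1$ gives the second bound in (b).

Next, take $g=T-\tau$ in (7). The event $\Theta=0$ contributes $p\tau\varphi(0)$. Given $\Theta=1-\gamma$, Markov's inequality bounds the probability of $T<0.9$ by $10\gamma$. By (8), this component contributes at most $11\gamma+e^{1.7b}=\nu\cdot o(1)$ in absolute value. On $M$, we have

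$$(\Theta-\varphi(T))(T-\tau)=\big(\Theta-[\![T>\tau]\!]\big)(T-\tau)+|T-\tau|\,\sigma(-w|T-\tau|)\le-\frac{|T-\tau|}8+\frac1w ,$$

where $[\![\cdot]\!]$ denotes the indicator. By Jensen's inequality,

$$\mathbb E\big[|T-\tau|\mid M\big]\ge\tfrac12\big(|\tfrac18-\tau|+|\tfrac14-\tau|\big)\ge\tfrac1{16}.$$

The three contributions sum to zero, so $p\tau\varphi(0)\ge\nu(1/128-o(1))$. Since $p\tau\le1/3$ and $3/128>1/50$, the first bound in (b) follows. ∎

*Proof of Theorem 3:* Fix $q\in(0,1)$ and $p_0=(1-q)/2$. Put $\nu=m^{-2/3}$ and $\gamma=m^{-5/6}$, and let $m\to\infty$. Then $G(\mathbf 0)\to1-q$, and every other vector has probability at most $\nu+(1-\gamma)^m\to0$. By Lemma 2,

$$Q(\mathbf 0)\le e^{-(m-k_0)\nu/50}\to0,\qquad Q(\mathbf 1)=\mathbb E\Theta\cdot\prod_{k=1}^{m-1}\varphi_k(1)\to q, \tag{9}$$

because $\sum_k(1-\varphi_k(1))\le2k_0\nu/q+m(2\nu/p_0)^2\to0$.

Thus $G$ and its fit form a $(1-q,q,\eta)$-decoy with $\eta\to0$. By (5), $\beta_{\rm loc}\ge(1-q)(1-\alpha/q)$ for all $q\in(0,1)$. Letting $q\to\sqrt\alpha$ gives the first claim. For a deterministic procedure, (6) gives $\beta_{\rm loc}\ge1-q$ for all $q\in(\alpha,1)$, so $\alpha+\beta_{\rm loc}\ge1$. The bound $1/2$ now follows from (3). ∎

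### 4.2 The Shared Fit

**Theorem 4** *Every procedure satisfies*

$$\beta_{\rm sh}\ge\max\{\tfrac23,(\sqrt{1+\alpha}-\sqrt\alpha)^2\}.$$

*Every deterministic procedure also satisfies $\beta_{\rm sh}\ge1/(1+\alpha)$.*

Call $G$ *balanced* for a chain $Q$ with classifiers $f_k$ if $\mathbb E_Gf_k=\mathbb E_GY_k$ for all $k$. By (1), each $P_x$ is balanced for $Q_x$. We show that, up to padding with almost constant labels, the shared fit imposes no further restriction.

**Lemma 3** *Let $Q$ be a chain on $n$ labels, $\mathcal G$ a finite family of positive distributions balanced for $Q$, and $\eta\in(0,1)$. There are an integer $N$ and a distribution $D$ on $N-1$ blocks of $n$ labels, with $D(\mathbf 0)\ge1-\eta$, such that the following holds. For all $G_1,\dots,G_N\in\mathcal G$, some positive $P$ on $\{0,\dots,N\}\times\{0,1\}^{nN}$ with $P(X=0)=\eta$ and its shared fit satisfy*

$$P_x=G_x\otimes D,\qquad Q_x=Q\otimes D\qquad(x=1,\dots,N),$$

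*where the first factor occupies block $x$.*

*Proof:* Put $y_0=1$, and let $S(y)$ be the vector with entries $(y_k-f_k(y))y_j$ for $0\le j<k\le n$. Under $Q$, it has mean zero. Its covariance matrix $I$ is positive definite: entries with different $k$ are uncorrelated, and for fixed $k$ the functions $1,y_1,\dots,y_{k-1}$ are linearly independent. For every sufficiently small vector $v$, therefore,

$$Q^{[v]}(y)=Q(y)\big(1+S(y)^{\top}I^{-1}v\big)$$

is a positive distribution under which $S$ has mean $v$.

Give each instance $x\ge1$ probability $(1-\eta)/N$, and make the $N$ blocks independent given $X$. At instance 0, block $x$ has distribution $Q^{[v_x]}$, where

$$v_x=-\frac{1-\eta}{\eta N}\,\mathbb E_{G_x}S .$$

For large $N$ this is possible for all members of $\mathcal G$. At instance $x\ge1$, block $x$ has distribution $G_x$. Each other block follows a chain with the weights of $Q$ and with intercepts so negative that the product $D$ of these chains has $D(\mathbf 0)\ge1-\eta$.

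Consider the following parameters. Within each block use the weights of $Q$, and between blocks use weight zero. Use the intercepts of $Q$ at instance 0 and in block $x$ at instance $x$. Elsewhere use the negative intercepts just chosen.

These parameters satisfy (1), since balance means that the entries of $\mathbb E_{G_x}S$ and $v_x$ with $j=0$ vanish. For two labels in different blocks, (2) follows from (1) and conditional independence. Within block $x$, the contributions of instances 0 and $x$ to (2) cancel by the choice of $v_x$. All other instances contribute zero, because their block $x$ is modeled exactly. By uniqueness, these parameters are the shared fit. ∎

The next lemma allows us to describe the constructions with probabilities equal to 0 or 1.

**Lemma 4** *Let $Q^t$ be chains whose classifiers $f^t_k$ converge pointwise to functions $f_k$ as $t\to\infty$. Suppose that $\mathbb E_Gf_k=\mathbb E_GY_k\in(0,1)$ for all $k$. Then, for large $t$, there are positive distributions $G^t$ balanced for $Q^t$, with $G^t\to G$.*

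*Proof:* Suppose that $G^t$ has been constructed on the first $k-1$ labels. Let $g$ be the conditional probability of $Y_k=1$ under $G$, with arbitrary values in $[0,1]$ on null prefixes. Then $\xi_t=\mathbb E_{G^t}[f_k^t-g]\to0$. Choose positive $\delta_t\to0$ with $\xi_t/\delta_t\to0$, and give $Y_k=1$ the conditional probability

$$(1-\delta_t)\,g+\delta_t\big(\mathbb E_{G^t}g+\xi_t/\delta_t\big).$$

Its mean is $\mathbb E_{G^t}f_k^t$, and it converges to $g$. For large $t$ it lies in $(0,1)$, because the last bracket tends to $\mathbb E_GY_k\in(0,1)$. ∎

*Proof of Theorem 4:* We first prove the bounds involving $\alpha$. Fix $q\in(0,1)$ and put $p=1/(1+q)$. The labels are $U_1,\dots,U_L,R_1,\dots,R_L$. Under $G$, all of them are zero with probability $p$. Otherwise, exactly one uniformly chosen $U_j$ is one, and all $R_i$ are one. Consider these limits of logistic classifiers:

- for $U_1$, the constant $(1-p)/L$;
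- for $U_j$ with $j\ge2$, the value $U_{j-1}$;
- for $R_i$, the value $q$ if all preceding labels are zero, and $0$ otherwise.

Under $G$, each $U_j$ and its classifier have mean $(1-p)/L$, and each $R_i$ and its classifier have mean $1-p=pq$. So Lemma 4 applies.

The limiting chain gives probability at most $(1-q)^L$ to $\mathbf 0$, and at least $q(1-1/L)$ to the vector whose only one is $R_1$. Under $G$, each nonzero vector has probability at most $1/L$. For every $\eta$, we thus obtain a positive, balanced $(p,q,\eta)$-decoy. Lemma 3 turns it into a problem in which $(P_x,Q_x)$ is a $(p,q,2\eta)$-decoy on instances of total probability $1-\eta$.

Let $\eta\to0$. By (6), a deterministic procedure has $\beta_{\rm sh}\ge1/(1+q)$ for all $q\in(\alpha,1)$, which gives $\beta_{\rm sh}\ge1/(1+\alpha)$. By (5), every procedure has $\beta_{\rm sh}\ge(1-\alpha/q)/(1+q)$. If $\alpha<1/3$, letting $q\to\alpha+\sqrt{\alpha^2+\alpha}$ gives $(\sqrt{1+\alpha}-\sqrt\alpha)^2$. If $\alpha\ge1/3$, this expression is at most $1/3$.

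It remains to prove $\beta_{\rm sh}\ge2/3$. We construct distributions $G_z$, for $z\in\{0,1\}^L$, that have different modes but are balanced for the same chain. The first label is $V$. It is followed, for $i=1,\dots,L$, by $U_{i1},\dots,U_{iL},R_i$. Draw $\omega$ uniformly from $\{1,\dots,3L\}$, put $V=[\![\omega\le L]\!]$, and set

$$\begin{aligned}U_{ij}&=[\![\omega=j]\!],&R_i&=[\![\omega>L]\!]&&\text{if }z_i=1,\\ U_{ij}&=[\![\omega=1]\!],&R_i&=[\![\omega\le L+1]\!]&&\text{if }z_i=0.\end{aligned}$$

The limiting classifiers do not depend on $z$. They are $1/3$ for $V$, $1/(3L)$ for $U_{i1}$, $U_{i,j-1}$ for $U_{ij}$ with $j\ge2$, and

$$\lim_{t\to\infty}\sigma\Big(t\Big(2\sum_jU_{ij}-V\Big)\Big)\quad\text{for }R_i .$$

The means agree for $V$ and the $U_{ij}$. The classifier for $R_i$ equals $1/2$ when $\omega>L$. When $\omega\le L$, it equals $1$ if $z_i=1$, and $[\![\omega=1]\!]$ if $z_i=0$. Its mean is therefore $2/3$ or $(L+1)/(3L)$, respectively, which is the mean of $R_i$.

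For $\omega\ge L+2$ we have $V=0$, $U=\mathbf 0$ and $R=z$. Hence the mode of $G_z$ has probability at least $2/3-1/(3L)$. Unless $\omega=L+1$, the vector $R$ is $z$ or its complement, as determined by $\omega$ alone. So every fixed prediction $h$ satisfies

$$2^{-L}\sum_zG_z(h)\le2^{-L}+\frac1{3L}. \tag{10}$$

Apply Lemma 4 to each $G_z$, with the same chains $Q^t$, and then Lemma 3 to the resulting family. The fitted chain $Q_x$, and hence the distribution of $A(Q_x)$, does not depend on which members of the family are used. For each $x\ge1$, choose the member on which $A(Q_x)$ has the smallest success probability. Padding cannot increase this probability, so by (10) it is at most $2^{-L}+1/(3L)+o(1)$ as $t\to\infty$. Letting $t\to\infty$, $\eta\to0$ and $L\to\infty$ gives $\beta_{\rm sh}\ge2/3$. ∎

Combining Theorems 1–4 yields the exact values.

**Corollary 1** *For $0\le\epsilon\le1/2$,*

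$$\alpha(A_\epsilon)=\epsilon,\qquad\beta_{\rm loc}(A_\epsilon)=1-\epsilon,\qquad\beta_{\rm sh}(A_\epsilon)=\frac1{1+\epsilon}.$$

*For every deterministic procedure $A$, some $A_\epsilon$ is at least as good in all three quantities. For every randomized procedure $A$, some $B_a$ is at least as good in both $\alpha$ and $\beta_{\rm sh}$.*

In both cases, one may take the parameter to be $\min\{\alpha(A),1/2\}$.

## 5 FURTHER CONSEQUENCES

### 5.1 Exact Inference, Beam Search and Sampling

Under the local fit, greedy search finds every mode of probability above $1/2$. Exact inference needs the mode to be almost certain.

**Theorem 5** *For the local fit with $m$ labels, the worst-case regret of exact inference is $1-\Theta(\log m/m)$.*

*Proof:* Suppose that the true mode $z$ has probability $1-d>1/2$ and that exact inference returns $y\ne z$. By Lemma 1,

$$e^{-2dm}\le(1-d)^m\le Q(z)\le Q(y)\le d .$$

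This forces $d\ge\ln m/(4m)$, so the regret is at most $1-\ln m/(4m)$.

Conversely, apply Lemma 2 for large $m$ with $p_0=1/2$, $\gamma=0$, $\nu=100\ln m/m$ and $q=4\nu$. The expressions in (9) now give $Q(\mathbf 0)=O(m^{-2})$ and $Q(\mathbf 1)\ge4\nu\,2^{-k_0}(1-o(1))$. Hence $\mathbf 0$ is not returned, although $G(\mathbf 0)\ge1-5\nu$. The regret is at least $1-10\nu$. ∎

Beam search of any width at least 2 has $\beta_{\rm loc}=1$. Indeed, in the proof of Theorem 3, every all-ones prefix has probability $q-o(1)$. Every non-constant prefix has probability $o(1)$, by (9) if it starts with 1, and by Lemma 2(a) if it starts with 0. The beam therefore retains and returns $\mathbf 1$, and the regret tends to $1-q$, where $q>0$ is arbitrary. Likewise, any procedure that returns one of a fixed number of Monte Carlo samples has $\beta_{\rm loc}=1$, because $Q(\mathbf 0)\to0$. Pruning by absolute probability thus provides a guarantee that a fixed width or sample size does not.

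### 5.2 Discussion: Pairwise Random Fields Revisited

In [6, Section 5.2], logistic chains are treated as having the same representation as pairwise random fields, that is, distributions whose logarithm is a quadratic polynomial in the labels. The two families are known to differ [13], and pairwise fields are not closed under marginalization [3]. One might still expect the difference to be harmless for prediction. The following result shows that it can be as large as possible.

**Theorem 6** *For every $\eta>0$, there is a pairwise random field, with a fixed label order, such that greedy search in the fitted chain minimizes both the subset 0/1 risk and the Hamming risk, and both minima are at most $\eta$. Nevertheless, the joint mode and the vector of marginal modes of the fitted chain both have Hamming regret at least $1-\eta$.*

*Proof:* Take $G$ and $Q$ on $n$ labels from the proof of Theorem 3, with $q<1/6$. For large $n$, we have $G(\mathbf 0)\ge1-2q$ and $Q(\mathbf 0)<1/2$, and $\mathbf 1$ is the unique mode of $Q$. Let $\pi_j$ be the probability under $G$ of a given vector with $j$ ones.

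We use the standard device of enforcing auxiliary variables by quadratic penalties [1]. Append labels $h_1,\dots,h_n,h'_1,\dots,h'_K$, and let

$$W=\Big(\sum_jy_j-\sum_jh_j\Big)^2+\sum_{j<n}h_{j+1}(1-h_j)+\sum_i(h_i'-h_1)^2 .$$

This nonnegative polynomial vanishes exactly when $h_j=[\![\sum_iy_i\ge j]\!]$ for all $j$ and every $h_i'$ equals $h_1$. Denote these values of the appended labels by $H(y)$. As $t\to\infty$, the pairwise fields

$$G^t\propto\exp\Big(\sum_jh_j\ln\frac{\pi_j}{\pi_{j-1}}-tW\Big)$$

converge to the distribution of $(Y,H(Y))$ with $Y\sim G$.

The first $n$ fitted classifiers converge to those of $Q$, since the fit is continuous at positive distributions. In the limit, each appended label is a linear threshold function of $Y$, so its minimal expected logistic loss tends to zero. Every vector $(y,H(y))$ has probability bounded away from zero. On its prefixes, therefore, the fitted probability of the correct appended label tends to one. Hence the fit of $G^t$ converges to the distribution of $(Y,H(Y))$ with $Y\sim Q$.

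For large $t$, we have $G^t(\mathbf 0)\ge1-3q>1/2$. So $\mathbf 0$ minimizes both risks, each minimum is at most $3q$, and greedy search returns $\mathbf 0$ by Lemma 1. The joint mode and the marginal modes of the fit both set all $h_i'$ to one. Their Hamming regret, normalized by the number of labels, is thus at least $(1-6q)K/(K+2n)$. Choosing $q$ small, and then $n$, $K$ and $t$ large in this order, completes the proof. ∎

## 6 CONCLUSIONS

Logistic fitting controls each decision on the path to a dominant mode, but not the product of their probabilities. As a result, greedy search is minimax optimal for fitted chains among deterministic procedures, and among all procedures when the weights are shared. The threshold of the $\epsilon$-approximate algorithm, introduced to limit running time, also gives the best possible deterministic trade-off between correct and misspecified chains.

These are worst-case results for population fits with free intercepts, and they are compatible with the gains from search observed on benchmark data in [6]. One case remains open. For randomized procedures and the local fit, Theorems 2 and 3 match only when $\alpha\le(1-2^{-1/2})^2\approx0.086$. Without a constraint on $\alpha$, they place the best attainable $\beta_{\rm loc}$ between $1/4$ and $1/2$.
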